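# Using Random Reshuffling to Smooth Nonconvex Functions: An Exponential Separation in Implicit Graduated Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The noise of stochastic gradient descent (SGD) is often said to smooth a nonconvex objective, so that lowering the learning rate or raising the batch size amounts to graduated optimization. We show that the truth of this claim depends on how the data are sampled. First, it fails for independent noise. We construct a smooth $\sigma$-nice function on $\mathbb{R}^d$ on which SGD, with any adaptive schedule and any rotation-invariant noise, ever approaches the minimum with probability at most $2^{4-d}$. Second, it holds for random reshuffling when the gradient noise is large enough. An epoch is then an accurate gradient step on a smoothed function, and step decay finds the global minimum of every function that is $\sigma$-nice for the corresponding kernel in $\mathcal{O}(\epsilon^{-1/2})$ epochs. Third, both effects occur on one finite sum of polynomial size. Reshuffling minimizes it in polynomial time, while SGD with replacement needs $e^{\Omega(d)}$ samples under every schedule of learning rates and batch sizes.

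## 1. Introduction

### 1.1 Background

SGD with learning rate $\eta_t$ and gradient noise $\omega_t$ is the recursion
$$x_{t+1}=x_t-\eta_t(\nabla f(x_t)+\omega_t). \tag{1}$$
Kleinberg et al. (2018) observed that, for a constant learning rate and centered noise, the points $y_t:=x_t-\eta\nabla f(x_t)$ satisfy
$$\mathbb{E}_{\omega_t}[y_{t+1}]=y_t-\eta\nabla\,\mathbb{E}_{\omega_t}[f(y_t-\eta\omega_t)]. \tag{2}$$
On average, then, SGD descends a convolution of $f$ with its own noise. They proved convergence to a neighborhood of the solution when this convolution is one-point strongly convex on the whole domain. Vardhan and Stich (2022) and Li et al. (2023) developed this view further.

**Graduated Optimization.** Graduated optimization (Blake and Zisserman, 1987) minimizes a sequence of less and less smoothed versions of $f$. Hazan et al. (2016) proved that it finds the global minimum of $\sigma$-nice functions when the smoothing is performed explicitly. Sato and Iiduka (2023) proposed that SGD does the same implicitly. From (2) they derived a degree of smoothing $\delta=\eta\tau/\sqrt b$, for batch size $b$ and noise variance $\tau^2$, and a heavy-tailed analogue. They argued that a schedule which shrinks $\delta$ geometrically minimizes nice functions globally. By a different route, through Langevin annealing, Ozgul et al. (2026) showed that learning rate decay can be exponentially faster than a small constant rate on certain block-separable functions.

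**Random Reshuffling.** These analyses use independent noise, whereas practitioners usually reshuffle the data and visit each sample once per epoch. Reshuffling is known to improve convergence rates (Nagaraj et al., 2019; Mishchenko et al., 2020; Rajput et al., 2020; Liu, 2026). Its noise is anticorrelated (Kühn and Rosenow, 2023) and can be modeled by Brownian bridges (Perko, 2025). Locally, it acts as a regularizer and speeds up escape from saddles (Beneventano, 2023). Injected anticorrelated noise has been related to smoothing by Orvieto et al. (2022). To our knowledge, all speedups proved so far for reshuffling over independent sampling are polynomial.

### 1.2 Motivation

Equation (2) describes only a mean. A nice function is well behaved on a ball of radius $3\delta$, but a single step of SGD already fluctuates by about $\delta$. The localization radius of Kleinberg et al. is of order $\delta/\sqrt{\eta\sigma}$, which is much larger.

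The same difficulty appears in Sato and Iiduka (2023, Section 5). In their notation, stage $m$ lasts $H_m/(\epsilon_m-I_m)$ steps. For finite variance, their constants satisfy $I_m\ge 4L_g\delta_m^2>\epsilon_m$, so this length is negative.

Two questions therefore remain. Can any schedule make SGD perform graduated optimization? If not, does some other feature of ordinary training do so?

### 1.3 Contributions

**Limits of Independent Noise (Section 3).** No schedule works for all nice functions, even if it is chosen adaptively with full knowledge of $f$ (Theorem 3.1). The obstruction is a norm that no gradient step can decrease outside a small central ball, although the smoothed functions slope toward the minimizer.

**Reshuffling's Smoothing Property (Section 4).** An epoch of reshuffling is a gradient step on a smoothed function, with fluctuation much smaller than $\delta$. For equal batches, the degree of smoothing is
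$$\delta=\frac{\eta\tau}{b}\sqrt{\frac n6},$$
where $n$ is the number of samples. It depends on $\eta/b$ rather than $\eta/\sqrt b$.

**Implicit Graduated Optimization and an Exponential Separation (Section 5).** When the noise is large enough, reshuffling with step decay minimizes nice functions globally (Theorem 5.1). On an instance satisfying the same hypotheses, sampling with replacement takes exponential time under every schedule (Theorem 5.2).

## 2. Preliminaries

**Notation and Assumptions.** We write $\|\cdot\|$ for the Euclidean norm and for operator norms, $B(x;r)$ for a closed ball, and $W_1$ for the 1-Wasserstein distance. The letters $c$ and $C$ denote positive absolute constants. A function is $L$-smooth if its gradient is $L$-Lipschitz. A *kernel* is the law of a centered random vector $u$, and
$$\hat f_\delta(x):=\mathbb{E}[f(x-\delta u)].$$

A schedule is *adaptive* if $\eta_t\ge0$ and the batch size $b_t\ge1$ may depend on $f$ and on the whole past, but not on the noise drawn at step $t$.

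**Definition 2.1** ($\sigma$-nice function; Hazan et al., 2016). For a given kernel, $f$ is *$\sigma$-nice up to scale $\Delta$* if the functions $\hat f_\delta$, $0<\delta\le\Delta$, have global minimizers $x^\star_\delta$ such that:

(i) $\|x^\star_\delta-x^\star_{\delta/2}\|\le\delta/2$;

(ii) $\hat f_\delta$ is $\sigma$-strongly convex on $B(x^\star_\delta;3\delta)$.

An upper scale is needed for Lipschitz functions, because (ii) forces a gradient of size $3\sigma\delta$. Our counterexamples satisfy Definition 2.1. Our convergence theorem needs only the following condition.

**Definition 2.2** (One-point $\sigma$-nice function). Let $\delta_m:=2^{1-m}\Delta$. The function $f$ is *one-point $\sigma$-nice up to scale $\Delta$* if there are points $c_m$, converging to a global minimizer $x^\star$ of $f$, such that $\|c_m-c_{m+1}\|\le\delta_m/2$ and
$$\langle\nabla\hat f_{\delta_m}(x),x-c_m\rangle\ge\sigma\|x-c_m\|^2\qquad\text{for all }x\in B(c_m;3\delta_m).$$

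This implies $\|c_m-x^\star\|\le\delta_m$, and $\sigma\le L$ if $f$ is $L$-smooth. For $L$-smooth $f$ and $\mathbb{E}\|u\|^2\le1$, Definition 2.1 implies Definition 2.2. Indeed, $c_m:=x^\star_{\delta_m}$ is a Cauchy sequence, and its limit minimizes $f$ because $|\hat f_\delta-f|\le L\delta^2/2$.

**Definition 2.3** (Regular kernel). A kernel is *regular* if it has an even $C^3$ density $q$ with
$$M:=\sum_{j=0}^3\int(1+\|u\|)^{j+1}\|\nabla^jq(u)\|\,du<\infty.$$

Both $\mathcal N(0,I_d)$ and $\mathcal N(0,I_d/d)$ are regular with $M\le Cd^4$. Multivariate Student distributions with tail index greater than $1$ are also regular.

**Assumption 2.1.** $f=\frac1n\sum_{i=1}^nf_i$, each $f_i$ is $L$-smooth, and $x^\star$ is a global minimizer of $f$.

Under this assumption we set $a_i:=\nabla f_i(x^\star)$, so that $\sum_ia_i=0$, and
$$\Sigma:=\frac1n\sum_ia_ia_i^\top,\qquad\tau^2:=\operatorname{tr}\Sigma,\qquad\kappa:=\frac1\tau\Big(\frac1n\sum_i\|a_i\|^3\Big)^{1/3}\ge1.$$
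We assume $\tau>0$. The gradient noise may depend on $x$.

## 3. Limits of independent noise

**Theorem 3.1** (No schedule performs graduated optimization). *Let $d\ge5$ and $\Delta\ge4$, and fix a regular kernel on $\mathbb{R}^d$. There is a bounded $C^\infty$ function $f$, with $\min f=f(0)=0$, that has the following properties.*

*(i) Its Lipschitz and smoothness constants are at most $(M\Delta)^C$. It is $\frac12$-nice up to scale $\Delta$, and $0$ is the unique global minimizer of every $\hat f_\delta$ with $\delta\le\Delta$.*

*(ii) Run (1) from any $x_0$ with $\|x_0\|\ge12$, using any adaptive schedule. If the law of each $\omega_t$ given the past is rotation invariant, then*
$$\mathbb{P}\big(f(x_t)<\tfrac14\text{ for some }t\ge0\big)\le2^{4-d}.$$

*(iii) If each step in (ii) is followed by projection onto a ball $B(0;r)$ with $r\ge12$, the same event restricted to $t\le T$ has probability at most $(T+1)2^{4-d}$.*

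The proof is in Appendix A. The noise needs no moments, and its scale and shape may change adaptively, so the batch size is unrestricted.

**Remark 3.1.** This function is also weakly $(\frac12,\frac12)$-nice in the sense of Sato and Iiduka, for every decay rate. A point of norm $12$ lies in their initial ball when $\delta_1=\Delta$. Their global convergence claim therefore fails under their assumptions, whatever stage lengths are used.

The function is a high plateau cut by many thin trenches that run away from the origin and have level floors. No trench narrows with distance, so its walls never push an iterate inward. Yet the trenches fill a decreasing fraction of each sphere, and this fraction is tuned so that the local average of $f$ is $\|x\|^2/2$ on a large ball. The same device renders gray levels in halftone printing.

To state this precisely, work in $\mathbb{R}^k$ and fix an integer $J\ge2$. Let $\beta:=\pi/(2J)$ and $\theta_j:=(2j-1)\beta$ for $1\le j\le J$. Let $\mathcal V$ be the set of unit vectors whose angle with the first coordinate vector $e_1$ is one of the $\theta_j$. This set is symmetric, and
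$$V(x):=\max_{v\in\mathcal V}\langle v,x\rangle$$
is a norm with $0.7\|x\|\le V(x)\le\|x\|$.

**Lemma 3.1** (Trench function). *Let $k\ge5$, $R\ge4$ and $A:=2R^2$. There are an even $C^\infty$ function $F:\mathbb{R}^k\to[0,A]$ and a radial function $G:\mathbb{R}^k\to[0,A]$, nondecreasing in $\|x\|$ and equal to $\|x\|^2/2$ on $B(0;R)$, such that:*

*(a) $F=\|x\|^2/2$ on $B(0;1)$, $F\ge\frac14$ elsewhere, and $\|\nabla F\|,\|\nabla^2F\|\le CR^6J^2$;*

*(b) $V(x-\eta\nabla F(x))\ge V(x)$ for all $\|x\|\ge2$ and all $\eta\ge0$;*

*(c) $\big|\int(F-G)\psi\big|\le\frac{26R^3}{J}\int\|\nabla\psi\|$ for all $\psi\in W^{1,1}(\mathbb{R}^k)$.*

By (c), smoothing barely distinguishes $F$ from a quadratic bowl. By (b) and Jensen's inequality, however, $V(x_t)$ is a submartingale outside $B(0;2)$ for any conditionally centered noise. The noise of reshuffling is not conditionally centered, so it escapes this obstruction.

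## 4. Reshuffling's smoothing property

A *batch pattern* is a list of positive integers $b_1,\dots,b_K$ with sum $n$. Each batch uses a learning rate proportional to its size.

> **Algorithm 1** (One epoch with rate $h$, from $y$)
> 1. Draw a fresh uniform permutation $\pi$ of $\{1,\dots,n\}$ and cut it into consecutive batches $\mathcal S_1,\dots,\mathcal S_K$ of sizes $b_1,\dots,b_K$.
> 2. Set $z_0:=y$ and $z_j:=z_{j-1}-\frac{\eta_j}{b_j}\sum_{i\in\mathcal S_j}\nabla f_i(z_{j-1})$, where $\eta_j:=hb_j/n$.
> 3. Return $y^+:=z_K$.

For equal batches, this is ordinary reshuffled SGD with $h=\eta n/b$.

Let $P_\nu:=\sum_{l\le\nu}a_{\pi(l)}$. These partial sums also underlie the convex analysis of Mishchenko et al. (2020). For a position $l$, let $\nu(l)$ be the number of samples in the batches before the one containing $l$. With $l$ uniform and independent of $\pi$, define
$$w:=\frac hnP_{\nu(l)},\qquad\|w\|_2:=(\mathbb{E}\|w\|^2)^{1/2}.$$

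**Proposition 4.1** (An epoch is a smoothed gradient step). *Suppose that Assumption 2.1 holds and $hL\le\frac12$. With $D:=\|y-x^\star\|+\|w\|_2$,*
$$\big\|\mathbb{E}y^+-y+h\,\mathbb{E}\nabla f(y-w)\big\|\le2h^2L\Big(LD+\frac\tau n\Big),\qquad\mathbb{E}\|y^+-y\|^2\le4h^2L^2D^2.$$

The second bound is what independent sampling lacks. The iterates explore a region of size $\|w\|_2$ during the epoch, but they return to within $\mathcal O(hLD)$ of their starting point.

We say that a pattern is *$(\lambda,\gamma)$-matched* to a kernel $u$ if
$$\|w\|_2\le2\lambda h\qquad\text{and}\qquad W_1\Big(\frac{w}{\lambda h},u\Big)+\frac{2\tau}{\lambda n}\le\gamma.$$
These conditions do not depend on $h$. For a matched pattern, put $\delta:=\lambda h$. Since $\nabla f$ is $L$-Lipschitz, Proposition 4.1 gives
$$\big\|\mathbb{E}y^+-y+h\nabla\hat f_\delta(y)\big\|\le hL(\gamma\delta+2hLD),\qquad D\le\|y-x^\star\|+2\delta. \tag{3}$$

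**Proposition 4.2** (Kernel and degree of smoothing). *Let $Z\sim\mathcal N(0,\Sigma/\tau^2)$, and let $U$ be uniform on $[0,1]$ and independent of $Z$.*

*(i) Equal batches of size $b$ are matched to the* bridge kernel *$\sqrt{6U(1-U)}\,Z$, with*
$$\lambda=\frac{\tau}{\sqrt{6n}},\qquad\gamma=15\kappa\sqrt d\,n^{-1/6}+3\sqrt{b/n}.$$

*(ii) The pattern $(b,n-b)$ is matched to the Gaussian kernel $Z$, with*
$$\lambda=\frac{\tau\sqrt b}{n},\qquad\gamma=6\kappa\sqrt d\,b^{-1/6}+2b/n.$$

Both propositions are proved in Appendix B. Case (i) gives $\delta=\eta\tau\sqrt{n/6}/b$. Case (ii) gives $\delta=\eta_1\tau/\sqrt b$, which is the formula of Sato and Iiduka. Their degree of smoothing is thus realized when a mini-batch is followed by its complement, which cancels its noise.

## 5. Implicit Graduated Optimization

### 5.1 Analysis of reshuffling with step decay

> **Algorithm 2** (Reshuffling with step decay, from $x_1$ and $h_1$)
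>
> For $m=1,2,\dots$:
> 1. Starting from $x_m$, run $T_m:=\lceil3/(\sigma h_m)\rceil$ epochs of Algorithm 1 with rate $h_m$. Call the result $x_{m+1}$.
> 2. Set $h_{m+1}:=h_m/2$.

The algorithm uses no injected noise, projection or averaging.

**Theorem 5.1** (Convergence analysis of Algorithm 2). *Let $f$ be one-point $\sigma$-nice up to scale $\Delta$ for some kernel, and let Assumption 2.1 hold with the same $x^\star$. Let the batch pattern be $(\lambda,\gamma)$-matched to that kernel, and let $\zeta\in(0,1)$. Suppose that*
$$\gamma\le\frac{\sigma}{100L},\qquad h_1:=\frac\Delta\lambda\le\frac{\zeta\sigma}{30000L^2},\qquad x_1\in B(c_1;2\Delta).$$
*Then, with probability at least $1-\zeta$,*
$$\|x_{m+1}-x^\star\|\le\tfrac32\delta_m\qquad\text{for all }m\ge1.$$
*On this event, for every $0<\epsilon\le L\Delta^2$, the algorithm reaches $f(x)-f(x^\star)\le\epsilon$ within $17\lambda\sigma^{-1}\sqrt{L/\epsilon}$ epochs.*

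The proof is in Appendix C. The order $\epsilon^{-1/2}$ is the one known for reshuffling on strongly convex sums (Nagaraj et al., 2019; Rajput et al., 2020). Substituting Proposition 4.2 gives explicit conditions.

**Corollary 5.1.** *The conditions on $\gamma$ and $h_1$ hold in each of the following cases.*

*(i) Equal batches and the bridge kernel, when*
$$n\ge C(\kappa\sqrt d\,L/\sigma)^6,\qquad b\le cn(\sigma/L)^2,\qquad\tau\ge C\sqrt n\,L^2\Delta/(\zeta\sigma).$$

*(ii) The pattern $(b,n-b)$ and the Gaussian kernel $Z$, when*
$$b\ge C(\kappa\sqrt d\,L/\sigma)^6,\qquad n\ge CbL/\sigma,\qquad\tau\ge CnL^2\Delta/(\zeta\sigma\sqrt b).$$

For isotropic $\Sigma$, case (ii) applies to every smooth function that is $\sigma$-nice for the classical kernel $\mathcal N(0,I_d/d)$.

**Remark 5.1.** The condition on $\tau$ is substantial. It asks that a small, stable epoch rate already produce smoothing at scale $\Delta$. Some lower bound on the noise is necessary, since with identical components Algorithm 2 is gradient descent, which fails by Lemma 3.1(b).

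### 5.2 Exponential separation between the sampling schemes

By *SGD with replacement* we mean $x_{t+1}=x_t-\frac{\eta_t}{b_t}\sum_{l=1}^{b_t}\nabla f_{i_{t,l}}(x_t)$, where the indices are independent and uniform.

**Theorem 5.2** (Separation). *There is an absolute constant $k_0$ with the following property. For all $k\ge k_0$ and $\ell\ge1$, with $d=k\ell$, there are a finite sum $f=\frac1n\sum_if_i$ on $\mathbb{R}^d$, with $\min f=0$, and a starting point $x_0$ such that:*

*(i) The number $n$, the norm $\|x_0\|$, and the Lipschitz and smoothness constants of all $f_i$ are at most $d^C$. The function $f$ is $\frac12$-nice up to scale $\|x_0\|/2$ for $\mathcal N(0,I_d/d)$, with $x_\delta^\star=0$. The gradient noise does not depend on $x$ and has isotropic covariance.*

*(ii) With probability at least $0.99$, Algorithm 2 with batch size one and a suitable $h_1$ reaches $f\le\epsilon$ within $d^C/\sqrt\epsilon$ component gradients, for every $\epsilon\in(0,1)$.*

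*(iii) Under every adaptive schedule, SGD with replacement reaches $f\le\ell/8$ within $N$ component gradients with probability at most*
$$(N+1)e^{-\ell/4}.$$
*If each step is followed by projection onto a product of $\ell$ balls $B(0;r)\subset\mathbb{R}^k$ with $r\ge4k$, the same bound holds with an extra factor $\exp(N\ell2^{-ck})$.*

The proof is in Appendix D. Taking $k=k_0$ gives a lower bound of $e^{\Omega(d)}$ samples. Taking $k=\ell$ gives $e^{\Omega(\sqrt d)}$ even with projection, so the separation does not rely on iterates escaping to infinity.

## 6. Conclusion

The smoothed drift in (2) does not make SGD a graduated optimizer. With independent noise, there are nice functions on which every schedule fails. Reshuffling adds cancellation of the noise at the end of each epoch, and this suffices for global convergence when the noise is large. The gap between the two sampling schemes can be exponential.

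Our lower bounds concern the iterates of plain SGD on constructed functions, and they do not cover momentum or preconditioning. We have not optimized the constants or the polynomial degrees. Whether neural network training operates in the regime of Corollary 5.1 is an empirical question that we leave open.

## Appendix A. Proofs for Section 3

For $x\ne0$ in $\mathbb{R}^k$, let $r:=\|x\|$ and let $\theta\in[0,\pi]$ be the angle between $x$ and $e_1$. Put
$$z:=r\cos\theta,\qquad\rho:=r\sin\theta,\qquad\phi:=\min_j|\theta-\theta_j|\in[0,\beta].$$
Then $V(x)=\max_j(z\cos\theta_j+\rho\sin\theta_j)=r\cos\phi$.

### A.1 Proof of Lemma 3.1

**Construction.** Fix a smooth nondecreasing function $g_0$ on $[0,\infty)$ with $g_0(t)=3t^2/2$ for $t\le1$ and $g_0(t)=2$ for $t\ge2$. Define
$$g(r):=\frac1r\int_0^rR^2g_0(t/R)\,dt,\qquad G(x):=g(\|x\|),\qquad\Lambda(r):=r\,\frac{A-g(r)}{A-\frac14}.$$
The function $g$ is nondecreasing, is at most $A$, and equals $r^2/2$ on $[0,R]$. Also,
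$$\Lambda'(r)=\frac{A-R^2g_0(r/R)}{A-\frac14}\in[0,2],$$
and $\Lambda'$ vanishes for $r\ge2R$. Put $w_0:=1/(8A)$. For $r\ge1$ we have $g(r)\ge\frac12$, and hence
$$\tfrac12\le\Lambda(1)\le\Lambda(r)\le2R,\qquad r-\Lambda(r)=r\,\frac{g(r)-\frac14}{A-\frac14}\ge2w_0. \tag{4}$$

Fix a smooth nondecreasing $H$ with $H=0$ on $(-\infty,-1]$ and $H(t)+H(-t)=1$. Let $\chi(r):=H(2r-3)$, which is $0$ for $r\le1$ and $1$ for $r\ge2$. Define
$$F_\ast:=\tfrac14+\big(A-\tfrac14\big)H\Big(\frac{r\phi/\beta-\Lambda(r)}{w_0}\Big),\qquad F:=(1-\chi)G+\chi F_\ast.$$
The function $F$ is even because $\theta\mapsto\pi-\theta$ preserves $\phi$.

**Proof of (a).** The claims about values are immediate. For $r\ge1$, (4) shows that $F_\ast$ is locally constant near $\{\phi=0\}$ and near $\{\phi=\beta\}$. These sets contain every point where $\phi$ is not smooth, including the axis. Thus $F$ is $C^\infty$.

Where the argument of $H$ lies in $[-1,1]$, (4) gives $r(\beta-\phi)\ge\beta w_0$. Since $\min(\theta,\pi-\theta)\ge\beta-\phi$, we have $\rho\ge\beta w_0/2$ there. Moreover, $\|\nabla\theta\|=1/r$ and $\|\nabla^2\theta\|\le1/(r\rho)$. On this set, therefore,
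$$\|\nabla(r\phi)\|\le C,\qquad\|\nabla^2(r\phi)\|\le\frac{C}{\beta w_0}.$$
Also $|\Lambda''|\le C$, $\|\nabla G\|\le CR$ and $\|\nabla^2G\|\le C$. The chain rule now bounds both derivatives of $F$ by $CA/(\beta w_0)^2\le CR^6J^2$.

**Proof of (b).** We may assume $\nabla F(x)\neq0$, so that $0<\phi<\beta$. The vectors $e_r:=\nabla r$ and $e_\phi:=r\nabla\phi$ are orthonormal. The vector $v:=\cos\phi\,e_r-\sin\phi\,e_\phi$ belongs to $\mathcal V$ and satisfies $\langle v,x\rangle=V(x)$. Since $\nabla(r\phi)=\phi e_r+e_\phi$,
$$\big\langle v,\nabla(r\phi/\beta-\Lambda)\big\rangle=\frac{\phi\cos\phi-\sin\phi}{\beta}-\Lambda'\cos\phi\le0.$$
For $r\ge2$ we have $\nabla F=\nabla F_\ast$, so $\langle v,\nabla F(x)\rangle\le0$. Hence
$$V(x-\eta\nabla F(x))\ge\langle v,x-\eta\nabla F(x)\rangle\ge V(x).$$

**Proof of (c).** Fix $r\ge1$. By (4) and the symmetry of $H$,
$$\frac1r\int_0^rH\Big(\frac{t-\Lambda}{w_0}\Big)dt=\frac{r-\Lambda}{r}.$$
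So the mean of $F_\ast$ over each interval $\theta\in[i\beta,(i+1)\beta]$ is exactly $g(r)$.

Consequently, $E(r,\theta):=\int_0^\theta(F-G)\,d\theta'$ vanishes at all multiples of $\beta$. It also vanishes for $r\le1$. Using $|F_\ast-g|\le(A-F_\ast)+(A-g)$, we get
$$r|E|\le2\beta r(A-g)\le2\beta A\Lambda\le8\beta R^3.$$

Let $\psi\in C_c^1$. We integrate by parts in $\theta$ against the volume factor $\sin^{k-2}\theta$, and use $|\partial_\theta\psi|\le r\|\nabla\psi\|$ and $|\cot\theta|\le r/\rho$:
$$\Big|\int(F-G)\psi\Big|=\Big|\int E\,\big(\partial_\theta\psi+(k-2)\psi\cot\theta\big)\Big|\le8\beta R^3\int\Big(\|\nabla\psi\|+\frac{k-2}{\rho}|\psi|\Big).$$
Since $\operatorname{div}\nabla\rho=(k-2)/\rho$,
$$\int\frac{k-2}{\rho}|\psi|=-\int\langle\nabla\rho,\nabla|\psi|\rangle\le\int\|\nabla\psi\|.$$
Finally, $16\beta\le26/J$. The bound extends to $W^{1,1}$ by density, because $F-G$ is bounded. ∎

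### A.2 Lemmas for the proof of Theorem 3.1

**Lemma A.1** (Smoothings of $F$). *Fix a regular kernel $q$ on $\mathbb{R}^k$, $\Delta\ge1$ and $\varepsilon_0\in(0,\frac13]$. Take $F$ from Lemma 3.1 with*
$$R:=\frac{64M\Delta}{\varepsilon_0},\qquad s_0:=\frac{\varepsilon_0}{64MR^2},\qquad J:=\Big\lceil\frac{64MR^3}{\varepsilon_0s_0^3}\Big\rceil.$$
*Then the following hold for $0<s\le\Delta$.*

*(i) $\|\nabla^2\hat F_s-I\|\le\varepsilon_0$ on $B(0;\frac12)$, and also on $B(0;R/2)$ if $s\ge s_0$. In particular, this holds on $B(0;s/\varepsilon_0)$.*

*(ii) The origin is the unique global minimizer of $\hat F_s$.*

*(iii) $\|\nabla\hat F_s\|\le AM/s$ everywhere, and $AMs_0=\varepsilon_0/32$.*

*Proof.* We have $\nabla^j\hat F_s(x)=s^{-j}\int F(x-su)\nabla^jq(u)\,du$, which gives (iii). For $Q(y):=\|y\|^2/2$, two integrations by parts give $s^{-2}\int Q(x-su)\nabla^2q(u)\,du=I$. They are justified by $M<\infty$.

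For (i), first let $\|x\|\le\frac12$. We have $|F-Q|(y)\le A\|y\|^2\mathbf 1_{\{\|y\|>1\}}$. If $\|x-su\|>1$, then $s\|u\|\ge\frac12$ and $\|x-su\|\le2s\|u\|$. Hence
$$\|\nabla^2\hat F_s(x)-I\|\le4A\int_{\|u\|\ge1/(2s)}\|u\|^2\|\nabla^2q\|\le8AMs.$$
This is at most $\varepsilon_0/4$ for $s\le s_0$.

Next let $s\ge s_0$ and $\|x\|\le R/2$. The same argument, with $|G-Q|(y)\le2\|y\|^2\mathbf 1_{\{\|y\|>R\}}$, gives
$$\|\nabla^2\hat G_s(x)-I\|\le16Ms/R\le\varepsilon_0/4.$$
Applying Lemma 3.1(c) to the rescaled kernel and to its second directional derivatives gives, on all of $\mathbb{R}^k$,
$$|\hat F_s-\hat G_s|\le\frac{26R^3M}{Js}\le1,\qquad\|\nabla^2\hat F_s-\nabla^2\hat G_s\|\le\frac{26R^3M}{Js^3}\le\frac{\varepsilon_0}2.$$
This proves (i), since $s_0/\varepsilon_0\le\frac12$ and $\Delta/\varepsilon_0\le R/2$.

For (ii), note that $\hat F_s$ is even. By (i), the origin is its unique minimizer on the relevant ball. Outside that ball we use $\mathbb{P}(\|x-su\|\ge\|x\|)\ge\frac12$, which follows from the symmetry of $u$.

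- Let $s\le s_0$ and $\|x\|\ge\frac12$. Since $F(y)\ge\frac18$ for $\|y\|\ge\frac12$, we have $\hat F_s(x)\ge\frac1{16}$. Since $F(y)\le A\|y\|$, we have $\hat F_s(0)\le AMs_0<\frac1{16}$.
- Let $s\ge s_0$ and $\|x\|\ge R/2$. Then $\hat F_s(x)\ge\hat G_s(x)-1\ge R^2/16-1$. Since $G(y)\le2R\|y\|$, we have $\hat F_s(0)\le2RM\Delta+1\le R^2/64+1$, which is smaller. ∎

**Lemma A.2** (Curvature of $V$). *For every $x\in\mathbb{R}^k$ there are a unit vector $v$ and a two-dimensional subspace $\Pi\ni v$ such that, for all $y$,*
$$V(x+y)^2\ge\big(V(x)+\langle v,y\rangle\big)^2+\tfrac12\|y_\perp\|^2,$$
*where $y_\perp$ is the component of $y$ orthogonal to $\Pi$.*

*Proof.* For fixed $z$, the norm $V$ is piecewise linear in $\rho$. Its slope is $\sin\theta_j$, where $\theta_j$ is nearest to $\theta$. Since $|\cot\theta_j|\le\cot\beta$ and $|\theta-\theta_j|\le\beta$,
$$\frac{\rho}{V\sin\theta_j}=1+\cot\theta_j\tan(\theta-\theta_j)\le2.$$
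Thus $V^2-\rho^2/2$ is nondecreasing in $\rho$.

Let $\Pi$ contain $e_1$ and $x$, and choose $v\in\mathcal V\cap\Pi$ with $\langle v,x\rangle=V(x)$. Put $x':=x+y-y_\perp\in\Pi$. Adding $y_\perp$ to $x'$ preserves $z$ and increases $\rho^2$ by $\|y_\perp\|^2$. So $V(x+y)^2\ge V(x')^2+\frac12\|y_\perp\|^2$. Finally, $V(x')\ge|\langle v,x'\rangle|=|V(x)+\langle v,y\rangle|$. ∎

### A.3 Proof of Theorem 3.1

Take $f:=F$ from Lemma A.1, with $k=d$ and $\varepsilon_0=\frac13$. Part (i) follows from that lemma and Lemma 3.1(a).

For (ii), set
$$p:=d/2-2>0,\qquad\Psi(x):=\min\{1,(2/V(x))^p\}.$$
A gradient step never increases $\Psi$. This is trivial if $V(x)\le2$, and follows from Lemma 3.1(b) otherwise.

We next show that rotation-invariant noise does not increase the mean of $\Psi$. It suffices to consider $V(x)>2$. Let $Q(y)$ be the right-hand side in Lemma A.2. Then $\operatorname{tr}\nabla^2Q=d$ and $\|\nabla Q\|^2\le4Q$. Where $Q>0$,
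$$\operatorname{tr}\nabla^2\big(Q^{-p/2}\big)=\frac p2\,Q^{-p/2-1}\Big[\Big(\frac p2+1\Big)\frac{\|\nabla Q\|^2}{Q}-d\Big]\le0.$$
The function $Q^{-p/2}$ is continuous with values in $(0,\infty]$. It satisfies the local super-mean-value inequality at every point, trivially so where it is infinite. It is therefore superharmonic on $\mathbb{R}^d$, and its mean over any sphere centered at $0$ is at most $Q(0)^{-p/2}=V(x)^{-p}$.

Every rotation-invariant law is a mixture of uniform laws on such spheres. For $y$ with such a law,
$$\mathbb{E}\Psi(x+y)\le2^p\,\mathbb{E}Q(y)^{-p/2}\le\Psi(x).$$

Thus $\Psi(x_t)$ is a nonnegative supermartingale. Since $V(x_0)\ge8$, we have $\Psi(x_0)\le4^{-p}=2^{4-d}$. If $f(x_t)<\frac14$, then $\|x_t\|<1$ and $\Psi(x_t)=1$. The maximal inequality proves (ii).

For (iii), a projection that moves a point places it where $\Psi\le2^{4-d}$. Hence $\Psi(x_t)+(T-t)2^{4-d}$ is a nonnegative supermartingale for $t\le T$, and the maximal inequality applies again. ∎

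## Appendix B. Proofs for Section 4

Since $\sum_ia_i=0$, we have $\mathbb{E}\langle a_{\pi(1)},a_{\pi(2)}\rangle=-\tau^2/(n-1)$. Therefore
$$\mathbb{E}\|P_\nu\|^2=\frac{\nu(n-\nu)}{n-1}\tau^2\le\nu\tau^2. \tag{5}$$

### B.1 Proof of Proposition 4.1

Let $g_i:=\nabla f_i-a_i$. Each $g_i$ is $L$-Lipschitz and vanishes at $x^\star$, and their average is $\nabla f$. With $n_j:=b_1+\dots+b_j$,
$$z_j=y-\frac hnP_{n_j}-E_j,\qquad E_j:=\frac hn\sum_{j'\le j}\ \sum_{i\in\mathcal S_{j'}}g_i(z_{j'-1}).$$
Let $E_\ast:=\max_j\|E_j\|$ and $\bar w:=\mathbb{E}[\|w\|\mid\pi]$. From $\|g_i(z)\|\le L\|z-x^\star\|$ we obtain
$$E_\ast\le hL\big(\|y-x^\star\|+\bar w+E_\ast\big).$$
Since $hL\le\frac12$, this gives $(\mathbb{E}E_\ast^2)^{1/2}\le2hLD$. Because $P_n=0$, we have $y^+-y=-E_K$, which proves the second bound.

For the first bound, replace each $z_{j-1}$ in $E_K$ by $y-\frac hnP_{n_{j-1}}$. This changes $\mathbb{E}E_K$ by at most $hL\,\mathbb{E}E_\ast\le2h^2L^2D$, and leaves
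$$\frac hn\sum_{l=1}^n\mathbb{E}\,g_{\pi(l)}\Big(y-\frac hnP_{\nu(l)}\Big).$$

We decouple the index from the partial sum by a transposition, as in Nagaraj et al. (2019). Fix $l$, and let $l'$ be uniform and independent of $\pi$. Obtain $\pi'$ from $\pi$ by exchanging positions $l$ and $l'$. Then $\pi'$ is uniform, so the $l$-th expectation may be computed with $\pi'$.

The partial sums $P_{\nu(l)}$ of $\pi$ and $\pi'$ differ by at most $\|a_{\pi(l)}\|+\|a_{\pi(l')}\|$, whose mean is at most $2\tau$. Also, $\pi'(l)=\pi(l')$ is uniform given $\pi$. So the $l$-th expectation is within $2Lh\tau/n$ of $\mathbb{E}\nabla f(y-\frac hnP_{\nu(l)})$. Summing over $l$ proves the first bound. ∎

### B.2 Lemma for the proof of Proposition 4.2

**Lemma B.1.** *For $0\le\nu\le n$,*
$$W_1\big(P_\nu,\ \tau\sqrt{\nu(1-\nu/n)}\,Z\big)\le4\kappa\tau\sqrt d\,\nu^{1/3}.$$

*Proof.* We combine the coupling of Hájek (1960) with Lindeberg's replacement method. Assume $\nu\ge1$, put $t:=\nu/n$, and let $\nu'\sim\mathrm{Bin}(n,t)$ be independent of $\pi$. By (5),
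$$\mathbb{E}\|P_{\nu'}-P_\nu\|\le\tau(\mathbb{E}|\nu'-\nu|)^{1/2}\le\tau\nu^{1/4}.$$

The vector $P_{\nu'}$ has the law of $\sum_iX_i$, where $X_i:=(\xi_i-t)a_i$ and the $\xi_i$ are independent Bernoulli$(t)$ variables. Let $Y_i$ be independent centered Gaussian vectors with the same covariances as the $X_i$. Then $\sum_iY_i$ has the target law, and
$$\mathbb{E}\|X_i\|^3+\mathbb{E}\|Y_i\|^3\le2t\|a_i\|^3.$$

Let $\psi$ be 1-Lipschitz, and let $\psi_s$ be its convolution with $\mathcal N(0,s^2I_d)$. Then $|\psi-\psi_s|\le s\sqrt d$, and the third derivative of $\psi_s$ in any unit direction is at most $s^{-2}$ in absolute value. Replace the $X_i$ by the $Y_i$ one at a time. Taylor's formula gives
$$\Big|\mathbb{E}\psi\Big(\sum_iX_i\Big)-\mathbb{E}\psi\Big(\sum_iY_i\Big)\Big|\le2s\sqrt d+\frac{\nu\kappa^3\tau^3}{3s^2}.$$
Choose $s=\kappa\tau\nu^{1/3}$ and add the coupling error. The total is at most $(2\sqrt d+\frac43)s\le4\sqrt d\,s$. ∎

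### B.3 Proof of Proposition 4.2

(i) Here $w/(\lambda h)=\sqrt6\,P_\nu/(\tau\sqrt n)$, where we may take $\nu/n=\lfloor KU\rfloor/K$ and $K=n/b$. By (5), its second moment is $\frac n{n-1}(1-K^{-2})\le2$.

By Lemma B.1, its law is within $4\sqrt6\,\kappa\sqrt d\,n^{-1/6}$ of that of $\sqrt{6t(1-t)}\,Z$, where $t=\nu/n$. Since $|t-U|\le b/n$, replacing $t$ by $U$ costs at most $\sqrt{6b/n}$. Finally, $2\tau/(\lambda n)=2\sqrt{6/n}$. These three terms sum to at most $\gamma$.

(ii) Here $w/(\lambda h)$ equals $P_b/(\tau\sqrt b)$ with probability $1-b/n$, and equals $0$ otherwise. Its second moment is at most $1$.

Removing the atom costs at most $b/n$ in $W_1$. Lemma B.1 costs $4\kappa\sqrt d\,b^{-1/6}$, and removing the factor $\sqrt{1-b/n}$ costs at most $b/n$. Finally, $2\tau/(\lambda n)=2/\sqrt b$. These terms again sum to at most $\gamma$. ∎

## Appendix C. Proof of Theorem 5.1

We use the induction over stages of Hazan et al. (2016). As there is no projection, we must also show that the epoch endpoints stay in the favorable ball.

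Fix a stage $m$ and write $\delta,h,T$ for $\delta_m,h_m,T_m$, so that $\delta=\lambda h$. Condition on a starting point $y_0=x_m\in B(c_m;2\delta)$. Let $y_t$ be the point after $t$ epochs, and put $r(y):=\|y-c_m\|/\delta$.

**Mean step.** Suppose $r(y)\le3$. Then $\|y-x^\star\|\le4\delta$, so $D\le6\delta$. Proposition 4.1 gives
$$\mathbb{E}\|y^+-y\|^2\le144h^2L^2\delta^2. \tag{6}$$
Let $\bar y:=\mathbb{E}y^+$. Expanding the square and using (3), (6) and Definition 2.2,
$$r(\bar y)^2\le(1-2h\sigma)r(y)^2+6hL(\gamma+12hL)+144h^2L^2\le(1-2h\sigma)r(y)^2+\frac{h\sigma}8.$$
So $r(\bar y)\le\varphi(r(y))$, where $\varphi(r):=\sqrt{(1-2h\sigma)r^2+h\sigma/8}$. The function $\varphi$ is increasing and 1-Lipschitz on $[0,\infty)$.

Define $r_0:=2$ and $r_{t+1}:=\varphi(r_t)$. Then
$$r_t^2=\tfrac1{16}+(1-2h\sigma)^t\big(4-\tfrac1{16}\big).$$
Hence $r_t\le2$ for all $t$, and $r_T\le(\frac1{16}+4e^{-6})^{1/2}<0.3$.

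**Fluctuations.** Let $X_t:=(r(y_t)-r_t)_+$. This is the distance from $y_t$ to $B(c_m;r_t\delta)$ divided by $\delta$, and $X_0=0$.

If $X_t<\frac15$, then $r(y_t)\le3$. The properties of $\varphi$ give $(r(\bar y_t)-r_{t+1})_+\le X_t$, where $\bar y_t:=\mathbb{E}[y_{t+1}\mid y_t]$. The squared distance to a ball is 2-smooth, and $y_{t+1}-\bar y_t$ is conditionally centered. So (6) yields
$$\mathbb{E}[X_{t+1}^2\mid y_t]\le X_t^2+144h^2L^2.$$
Stop the process when $X_t\ge\frac15$ for the first time. By Markov's inequality and $T\le4/(\sigma h)$,
$$\mathbb{P}\Big(\max_{t\le T}X_t\ge\tfrac15\Big)\le3600\,Th^2L^2\le\frac{14400\,hL^2}{\sigma}.$$

**Induction.** Outside this event, $\|x_{m+1}-c_m\|\le\delta_m/2$. It follows that
$$\|x_{m+1}-c_{m+1}\|\le2\delta_{m+1},\qquad\|x_{m+1}-x^\star\|\le\tfrac32\delta_m.$$
The first inequality lets the induction continue. The failure probabilities of all stages sum to at most $28800\,h_1L^2/\sigma\le\zeta$.

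**Complexity.** By smoothness, $f(x_{m+1})-f(x^\star)\le\frac98L\delta_m^2$. The first $m$ for which this bound is at most $\epsilon$ satisfies $\delta_m\ge\frac12\sqrt{8\epsilon/(9L)}$. The number of epochs used by then is at most
$$\sum_{j\le m}\frac4{\sigma h_j}\le\frac{8\lambda}{\sigma\delta_m}\le\frac{17\lambda}{\sigma}\sqrt{\frac L\epsilon}.\qquad∎$$

## Appendix D. Proof of Theorem 5.2

### D.1 The instance, and parts (i) and (ii)

Write $x=(x^{(1)},\dots,x^{(\ell)})$ with blocks in $\mathbb{R}^k$. Let every block of $x_0$ have norm $100$, and set $\Delta:=\|x_0\|/2=50\sqrt\ell$. Take $F$ from Lemma A.1 for the kernel $\mathcal N(0,I_k)$, with $\varepsilon_0:=1/(10d)$. Define
$$f(x):=\sum_{j=1}^\ell F(x^{(j)}),\qquad f_i(x):=f(x)+\langle a_i,x\rangle,$$
where the $a_i$ take each of the $2d$ values $\pm\tau e_1,\dots,\pm\tau e_d$ equally often. Then $x^\star=0$, $\Sigma=\tau^2I_d/d$ and $\kappa=1$.

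The smoothness constant $L$ is at most $d^C$ and does not depend on $n$ or $\tau$. We may therefore choose first a multiple $n$ of $2d$, and then $\tau$, both polynomial in $d$, so that Corollary 5.1(i) holds with $b=1$, $\sigma=\frac12$ and $\zeta=0.01$.

Smoothing $f$ with $\mathcal N(0,I_d/d)$ at scale $\delta$ gives $\sum_j\hat F_s(x^{(j)})$ with $s=\delta/\sqrt d$. Since $3\delta\le s/\varepsilon_0$, Lemma A.1 proves part (i).

For part (ii), Theorem 5.1 reduces the claim to showing that $f$ is one-point $\frac12$-nice for the bridge kernel, with $c_m=0$. For this kernel, the $j$-th block of $\nabla\hat f_\delta(x)$ is $\mathbb{E}\nabla\hat F_s(x^{(j)})$, where
$$s:=\delta\sqrt{6U(1-U)/d}\le\Delta$$
is now random. So it suffices to prove
$$\|\mathbb{E}\nabla\hat F_s(y)-y\|\le\tfrac12\|y\|\qquad\text{for all }y\in\mathbb{R}^k\text{ with }\|y\|\le3\delta. \tag{7}$$

Since $\nabla\hat F_s(0)=0$ and $3\delta\le R/2$, Lemma A.1(i) gives $\|\nabla\hat F_s(y)-y\|\le\varepsilon_0\|y\|$ whenever $\|y\|\le\frac12$ or $s\ge s_0$. This settles the case $\|y\|\le\frac12$.

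Now let $\|y\|>\frac12$. Then $\delta>\frac16$, and so $s\ge\sqrt{U'/(12d)}$, where $U':=\min(U,1-U)$ is uniform on $[0,\frac12]$. Hence
$$\mathbb{P}(s<s_0)\le24ds_0^2,\qquad\mathbb{E}\big[s^{-1}\mathbf 1_{\{s<s_0\}}\big]\le2\int_0^{12ds_0^2}\sqrt{12d/t}\,dt=48ds_0.$$
By Lemma A.1(iii), the left-hand side of (7) is at most
$$(\varepsilon_0+24ds_0^2)\|y\|+48d\,AMs_0\le0.2\|y\|+0.15\le\tfrac12\|y\|.$$
This proves (7), and with it part (ii).

### D.2 Lemma for the proof of part (iii)

Define the absolute constants
$$S:=200,\qquad B:=e^{4S},\qquad\mu:=\frac1{8BS},$$
and set $p:=\mu k/(8B)$. Choose $k_0$ so that $p\ge2S$ for $k\ge k_0$. For $t>-p$ and $y\in\mathbb{R}^k$, let
$$\Gamma(t):=\Big(\frac{p+2}{p+t}\Big)^p,\qquad\Psi(y):=\min\{1,\Gamma(V(y))\}.$$
The function $\Gamma$ is decreasing and $\Gamma(2)=1$. Bernoulli's inequality gives $\Gamma(t)\le2/t$ for $t\ge2$.

**Lemma D.1.** *Let $a$ be uniform on $\{\pm e_1,\dots,\pm e_k\}$. For all $y\in\mathbb{R}^k$,*
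$$\mathbb{E}\Psi(y+sa)\le\begin{cases}\Psi(y)&\text{if }0\le s\le S,\\0.04&\text{if }s>S.\end{cases}$$

*Proof.* Apply Lemma A.2 at $y$, and write $V:=V(y)$ and $t:=\langle v,a\rangle$. Then
$$\mathbb{E}t=0,\qquad\mathbb{E}t^2=1/k,\qquad\mathbb{E}\|a_\perp\|^2=1-2/k.$$

Let $s>S$. By Markov's inequality, $\|a_\perp\|^2\ge\frac12$ except with probability $4/k\le0.02$. In that case $V(y+sa)\ge s/2\ge100$, so $\Psi(y+sa)\le0.02$. This gives the bound $0.04$.

Now let $s\le S$. We may assume $V>2$, since otherwise $\Psi(y)=1$. Put $X:=|V+st|$ and $Y:=s^2\|a_\perp\|^2/2$. Then $X^2+Y\le(V+S)^2$, and so
$$V(y+sa)\ge\sqrt{X^2+Y}\ge X+\frac{Y}{2(V+S)}\ge V+\xi,\qquad\xi:=st+\frac{\mu s^2\|a_\perp\|^2}{V+S}.$$
Put $\vartheta:=p/(p+V)$. Since $\xi\ge-S$ and $(1-S/p)^{-p-2}\le B$, Taylor's formula gives
$$\frac{\Gamma(V+\xi)}{\Gamma(V)}=\Big(1+\frac{\xi}{p+V}\Big)^{-p}\le1-\vartheta\xi+B\vartheta^2\xi^2.$$
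The moments of $\xi$ satisfy
$$\mathbb{E}\xi\ge\frac{\mu s^2}{2(V+S)},\qquad\mathbb{E}\xi^2\le\frac{2s^2}{k}+\frac{2\mu^2Ss^2}{V+S}.$$
Using $\vartheta\le1$ and $\vartheta(V+S)\le p$,
$$B\vartheta\,\mathbb{E}\xi^2\le\frac{s^2}{V+S}\Big(\frac{2Bp}{k}+2B\mu^2S\Big)=\frac{\mu s^2}{2(V+S)}\le\mathbb{E}\xi.$$
Therefore $\mathbb{E}\Psi(y+sa)\le\mathbb{E}\Gamma(V+\xi)\le\Gamma(V)=\Psi(y)$. ∎

### D.3 Proof of part (iii)

Define
$$\Phi(x):=\prod_{j=1}^\ell\big(1+\Psi(x^{(j)})\big).$$
Each block of $x_0$ has $V\ge70$, so $\Phi(x_0)\le e^{0.08\ell}$. If $f(x)\le\ell/8$, then at least half of the blocks lie in $B(0;1)$, by Lemma 3.1(a). In that case $\Phi(x)\ge2^{\ell/2}$.

Split step $t$ into the move $-\eta_t\nabla f(x_t)$, then $b_t$ single-sample moves $-\eta_ta_i/b_t$, and finally the projection, if there is one.

**Gradient move.** By Lemma 3.1(b), no factor of $\Phi$ increases.

**Single-sample move.** This adds $sa$ to a uniformly chosen block. Here $a$ is as in Lemma D.1, and $s=\eta_t\tau/b_t$ is fixed before the sample is drawn. Let $\Phi'$ be the new value of $\Phi$. If $s\le S$, Lemma D.1 gives $\mathbb{E}\Phi'\le\Phi$.

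If $s>S$, let $\Psi_j$ be the current values of $\Psi$ on the blocks, and let $\bar\Psi$ be their average. Then
$$\frac{\mathbb{E}\Phi'}{\Phi}\le1+\frac1\ell\sum_j\frac{0.04-\Psi_j}{1+\Psi_j}\le1.04-\frac{\bar\Psi}2.$$
This is at most $1$ when $\bar\Psi\ge0.08$. When $\bar\Psi<0.08$, we have $\Phi\le e^{0.08\ell}$. In every case,
$$\mathbb{E}\Phi'\le\Phi+e^{0.08\ell}.$$

**Projection.** A block that is moved lands where $V\ge2k\ge p+4$, so that $\Psi\le2^{-p}$. Thus $\Phi$ grows by a factor of at most $\Theta:=(1+2^{-p})^\ell$. Without projection, set $\Theta:=1$.

Let $\Phi_i$ be the value after the $i$-th sample, including the projection if that sample ends a batch. The three estimates show that
$$\Theta^{-i}\Phi_i+(N-i)e^{0.08\ell},\qquad0\le i\le N,$$
is a nonnegative supermartingale. Every iterate computed with at most $N$ samples corresponds to one of these indices. By the maximal inequality,
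$$\mathbb{P}\Big(\max_{i\le N}\Phi_i\ge2^{\ell/2}\Big)\le\Theta^N(N+1)e^{0.08\ell}\,2^{-\ell/2}\le\Theta^N(N+1)e^{-\ell/4}.$$
Finally, $\Theta^N\le\exp(N\ell2^{-p})$, and $p$ is an absolute constant times $k$. ∎
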